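# SEPARATE SUBGRADIENT COMPLEXITY OF THE SPLIT EQUALITY PROBLEM IN NORMED SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract** Relaxed CQ algorithms for the split equality problem know each constraint only through values and subgradients. We ask how often each constraint must be evaluated. There are $m$ agents, each with a known bounded convex search region in an arbitrary normed space. The coupling is known, some solution has margin $\varepsilon_i$ in the $i$th constraint, and only oracle calls of deterministic methods are counted. Suppose that agent $i$, working alone, can solve feasibility problems with every margin $\eta$ in $O(\eta^{-s_i})$ calls, where $s_i>0$. We prove that, for fixed $m$, one method solves the coupled problem with $O(\varepsilon_i^{-s_i}\log^2(e/\varepsilon_i))$ calls to agent $i$, for all $i$ at once. The constant does not depend on the coupling or on the regions and margins of the other agents. We also show that the optimal exponent of a region equals the growth exponent of its sequential fat-shattering dimension, including when this exponent is below one. An example shows that the corresponding characterization at a single scale is false.

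**Keywords** Split equality problem, relaxed CQ algorithm, oracle complexity, complexity separation, fat-shattering dimension, Wills functional.

**MSC(2010)** 90C25, 90C60, 47J25, 46B09.

## 1. Introduction

Let $E_1,\dots,E_m$ be real normed spaces, let $A_i$ be linear operators from $E_i$ into a common space, and let $\lambda_i:E_i\to\mathbb R$ be continuous convex functions. We consider the split equality problem (SEP)

$$\text{find } x_1,\dots,x_m \text{ such that } \lambda_i(x_i)\le 0\ \ (1\le i\le m),\qquad \sum_{i=1}^m A_ix_i=b. \tag{1.1}$$

For two agents, Moudafi [14] proposed a relaxed CQ algorithm, which replaces the set $\{\lambda_i\le0\}$ by the half-space

$$\{y:\ \lambda_i(x_i)+\langle g_i,y-x_i\rangle\le 0\},\qquad g_i\in\partial\lambda_i(x_i).$$

Wang, Li and Jiang [21] combined such half-spaces with inertia, adaptive steps and viscosity in order to obtain faster methods. They proved convergence in Hilbert spaces and compared speeds numerically.

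These algorithms evaluate both constraints at every iteration. An agent with an easy constraint is therefore called as often as an agent with a hard one. It is natural to ask how few calls each agent needs, and whether the coupling forces one agent to pay for the difficulty of another.

The obvious reductions do not settle this. If the agents run their own best methods, their query points do not satisfy the coupling. Nesting one method inside the other multiplies the numbers of calls.

Separate call counts are known in particular geometries. Lan's gradient sliding [8] separates the smooth and nonsmooth parts of an objective, and Luo, Rodomanov and Stich [11] study separate costs in distributed saddle problems. Dong et al. [4] and Ghadiri et al. [5] bound total and weighted call counts in terms of the dimensions of the blocks. These results rely on a prox-function, a Euclidean structure or finite dimension.

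For one agent in a general geometry, the question goes back to Nemirovski and Yudin [15]. Srebro and Sridharan [18] derived lower bounds for convex optimization from the fat-shattering dimension. Upper bounds in terms of its sequential version [17] come from online learning; see Hanneke, Livni and Moran [7], Daskalakis and Golowich [3], and Martínez-Rubio et al. [12]. In particular, the one-agent case of our upper bound for exponents $s\ge1$ can be deduced from [3], up to logarithms. Bounds of that type integrate the dimension over the scales above $\varepsilon$, and they do not fall below the order $1/\varepsilon$.

In this paper we determine the optimal exponent for every bounded convex search region in every normed space. We also show that any fixed number of coupled agents attain their optimal exponents simultaneously (Theorem 4.1). The proof has two main parts.

First, we attach to a region a martingale quantity $M$ that behaves well under every convex coupling. Algorithm 3.1 takes only $O((1+M)\log(2m))$ half-spaces from an agent whose quantity is $M$.

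Second, we bound $M$ by the shattering dimension. For exponents below one, we construct a Euclidean norm that dominates the given norm and keeps the Wills functional of the region small, with constants independent of the dimension.

These are results on oracle complexity. The auxiliary problem in Algorithm 3.1 uses no oracle calls, but we do not claim that it can be solved efficiently.

## 2. Preliminaries

Throughout, $E$ is a real normed space, $U$ is the closed unit ball of its dual, and $B(x,\varepsilon)$ is a closed ball. A *region* is a nonempty bounded convex subset of $E$. The letters $c,C$ denote positive absolute constants, and $C_s$ depends only on $s$. Their values may change from line to line.

A *call* to a continuous convex function $\lambda$ at $x$ returns $\lambda(x)$ and some element of $\partial\lambda(x)$. A *method* is a deterministic rule for choosing calls from earlier answers.

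**Definition 2.1.** For a region $X$, let $N(X,\varepsilon)$ be the least $n$ for which some method has the following property. Whenever $\lambda\le0$ on a ball $B(x^*,\varepsilon)$ with $x^*\in X$, one of the first $n$ calls is made at a point where $\lambda\le0$. Calls may be made anywhere in $E$. If there is no such $n$, put $N(X,\varepsilon)=\infty$.

Thus $N$ is the cost of an agent working alone. For the SEP (1.1) we make the corresponding assumption.

**(H)** The operators $A_i$, the vector $b$, regions $X_i\subset E_i$ of diameter at most $1$, and numbers $\varepsilon_i\in(0,1]$ are known. There are unknown points $x_i^*\in X_i$ with $\sum_iA_ix_i^*=b$ and $\lambda_i\le0$ on $B(x_i^*,\varepsilon_i)$.

The bound on the diameters is a normalization. Remark 3.1 treats problems without a margin.

**Definition 2.2** ([9, 17]). The sequential fat-shattering dimension $d(Y,\eta)$ of $Y\subset E$ at scale $\eta>0$ is defined recursively. We put $d(\emptyset,\eta)=-1$, and $d(Y,\eta)\ge0$ if $Y\ne\emptyset$. For $k\ge 0$, we have $d(Y,\eta)\ge k+1$ if there are $u\in U$ and $a\in\mathbb R$ such that both

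$$Y\cap\{u\le a\}\quad\text{and}\quad Y\cap\{u\ge a+\eta\}$$

have dimension at least $k$ at scale $\eta$.

If $d(Y,\eta)\ge k$, then $Y$ contains $2^k$ points at mutual distances at least $\eta$.

**Definition 2.3.** Let $K\subset E$ be convex. An *$\varepsilon$-process in $K$* consists of

- a finite probability space without null outcomes, with a filtration $\mathcal F_0\subset\dots\subset\mathcal F_T$ in which $\mathcal F_0$ is trivial;
- a random point $\xi\in K$, with conditional means $\mu_t=\mathbb E[\xi\mid\mathcal F_t]$;
- for $1\le t\le T$, an $\mathcal F_t$-measurable *mark*, which is either void or a pair $(u,a)\in U\times\mathbb R$ satisfying

$$u(\xi)\le a,\qquad u(\mu_{t-1})\ge a+\varepsilon. \tag{2.1}$$

Its *center* is $\mu_0$, and its *value* is the expected number of nonvoid marks. Let $M(K,\varepsilon)$ be the supremum of these values.

**Definition 2.4** ([6]). The Wills functional of a nonempty compact convex set $K$ in an $n$-dimensional Euclidean space is, in our normalization,

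$$W(K)=(2\pi)^{-n/2}\int e^{-\operatorname{dist}(y,K)^2/2}\,dy .$$

We use the following published results.

**Lemma 2.1** (Prékopa, Grünbaum; see [10]). *Marginals of log-concave functions are log-concave. A log-concave probability density gives mass at least $1/e$ to every closed half-space that contains its mean.*

**Lemma 2.2** (Mendelson and Vershynin [13]). *Let $X\subset B(0,1)$, let $\pi$ be a finitely supported probability measure on $U$, and put $\|x\|_\pi=(\int u(x)^2d\pi(u))^{1/2}$. For $0<\eta<1$, the set $X$ is covered by at most $(2/\eta)^{C\,d(X,c\eta)}$ balls of $\|\cdot\|_\pi$-radius $\eta$.*

In [13] the exponent is the ordinary fat-shattering dimension of the functions $u\mapsto u(x)$, $x\in X$. That dimension is at most the sequential one.

**Lemma 2.3.** *Let $K\subset\mathbb R^n$ be a symmetric convex body, and let $w(K)=\mathbb E\max_{x\in K}\langle G,x\rangle$ with $G$ standard Gaussian.*

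(i) (Talagrand; see [20, Section 8.6].) *If $\mathbb Ee^{\langle z,v\rangle}\le e^{|v|^2/2}$ for all $v$, then $\mathbb E\max_{x\in K}\langle z,x\rangle\le Cw(K)$.*

(ii) (Figiel, Tomczak-Jaegermann and Pisier; see [1, Section 6.5].) *There is a positive definite $S$ with $\det S=1$ and $w(SK)\le Cn\log(2n)\operatorname{vol}(K)^{1/n}$.*

The lower bound is a standard resisting-oracle argument; compare [15, 18].

**Lemma 2.4.** *Suppose that an adversary can answer any $n$ successive points $x^t$ by continuous affine functions $\ell_t$ with $\ell_t(x^t)>0$, so that finally all $\ell_t$ are nonpositive on one ball $B(x^*,\varepsilon)$ with $x^*\in X$. Then $N(X,\varepsilon)>n$. In particular,*

$$N(X,\varepsilon)\ge d(X,3\varepsilon)+1. \tag{2.2}$$

**Proof.** At the $t$th call, report the value and a subgradient of $\max_{j\le t}\beta_j\ell_j$. Here $\beta_t>0$ is chosen so small that, at each earlier query point, $\beta_t\ell_t$ is strictly below the positive value reported there. Near $x^t$, the final function $\lambda=\max_{j\le n}\beta_j\ell_j$ agrees with the function used at time $t$. So all answers are correct for $\lambda$, and all reported values are positive.

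For (2.2), keep a set $Y$, initially $X$, and take a pair $(u,a)$ from Definition 2.2 with $\eta=3\varepsilon$. If $u(x^t)\ge a+3\varepsilon/2$, use $\ell_t=u-a-\varepsilon$ and pass to $Y\cap\{u\le a\}$. Otherwise use $\ell_t=a+2\varepsilon-u$ and pass to $Y\cap\{u\ge a+3\varepsilon\}$. This can be repeated $n$ times for any $n\le d(X,3\varepsilon)$. Any point of the last set serves as $x^*$. □

## 3. Coordination theorem

Assume (H), and let $L=\{x:\sum_iA_ix_i=b\}$. Put

$$B_i=\max\{1,M(X_i,\varepsilon_i/2)\},\qquad \delta=\tfrac12\min_i\varepsilon_i .$$

Suppose that all $B_i$ are finite, and number the agents so that $B_1\le\dots\le B_m$.

Given convex sets $K_i\subset X_i$, a *plan* is a choice of one $(\varepsilon_i/2)$-process in each $K_i$ such that the tuple of centers belongs to $L$. Given weights $w_i>0$, the *score* of a plan is $\sum_iw_iv_i$, where $v_i$ is the value of its $i$th process. Let $\Phi$ be the supremum of the scores.

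**Algorithm 3.1.** Coordinated half-space algorithm

**Initialization:** Put $K_i=X_i$ and $w_i=1/B_i$.

**Iterative step:**

1. Choose a plan with score at least $\Phi-\frac\delta2\min_jw_j$. Let $x=(x_1,\dots,x_m)$ be its tuple of centers.
2. Call $\lambda_i$ at $x_i$ in the order $i=m,m-1,\dots,1$, until a positive value occurs. If none occurs, return $x$.
3. For the agent $i$ with $\lambda_i(x_i)>0$, let $g$ be the returned subgradient, and put $u=g/\|g\|$ and $a=u(x_i)-\varepsilon_i$. Replace

$$K_i\ \text{ by }\ K_i\cap\{u\le a\},\qquad w_i\ \text{ by }\ \Big(1+\frac1{4B_i}\Big)w_i .$$

**Theorem 3.1.** *Assume (H) and $B_1\le\dots\le B_m<\infty$. Then Algorithm 3.1 returns a solution of the SEP (1.1). Agent $i$ supplies at most $5B_i\log(2m)$ half-spaces and is called at most $1+5iB_i\log(2m)$ times.*

**Proof.** In step 3, the subgradient inequality gives $g(y-x_i)<0$ for all $y\in B(x_i^*,\varepsilon_i)$. Hence $g\ne0$ and $u(x_i^*)\le a$. So $x_i^*\in K_i$ throughout. The constant processes at the points $x_i^*$ always form a plan, and thus $\Phi\ge0$.

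We claim that the cut in step 3, before the weight is changed, lowers $\Phi$ by at least $w_i/2$. Take any plan for the new sets, with centers $x'$ and score $v'$. For each agent, build a process in its old set as follows. At the first time, reveal a coin. With probability $1-\delta$ continue with the process chosen in step 1, and with probability $\delta$ continue with the new one.

The tuple of centers is $\bar x=(1-\delta)x+\delta x'\in L$. Since $\operatorname{diam}X_i\le1$,

$$u(\bar x_i)\ge u(x_i)-\delta\ge a+\varepsilon_i/2 .$$

On the second branch, the random point of agent $i$ satisfies $u\le a$. So on that branch we may give agent $i$ the additional mark $(u,a)$ at the first time. This yields a plan for the old sets, and therefore

$$\Phi\ge(1-\delta)(\Phi-\delta w_i/2)+\delta(v'+w_i).$$

It follows that $v'\le\Phi-w_i/2$, which proves the claim.

The change of weight raises $\Phi$ by at most $B_i\cdot w_i/(4B_i)=w_i/4$. It raises $B_iw_i$ by exactly $w_i/4$. Consequently

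$$\Phi+\sum_jB_jw_j$$

never increases. Its initial value is at most $2m$. If agent $i$ has supplied $n_i$ half-spaces, then

$$\Big(1+\frac1{4B_i}\Big)^{n_i}=B_iw_i\le2m .$$

Since $B_i\ge1$, this gives $n_i\le5B_i\log(2m)$. The algorithm therefore stops, and its output solves (1.1).

Apart from the last iteration, agent $i$ is called only in iterations that end with a cut by some agent $j\le i$. There are at most $\sum_{j\le i}n_j\le5iB_i\log(2m)$ such iterations. □

**Remark 3.1.** Only the convexity of $L$ was used, so any known convex coupling is allowed.

The margin can also be exchanged for a tolerance. Suppose that each $\lambda_i$ is $1$-Lipschitz and that (1.1) merely has a solution $x^*\in\prod_iX_i$. Use the test $\lambda_i(x_i)>\varepsilon_i$ in steps 2 and 3. Then $g(x_i^*-x_i)<-\varepsilon_i$ and $\|g\|\le1$, so again $u(x_i^*)\le a$. With the same call counts, the algorithm returns $x\in L$ with $\lambda_i(x_i)\le\varepsilon_i$ for all $i$.

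**Remark 3.2.** Potentials defined by suprema over martingales appear in Pisier's renorming theorem [16] and in its application to mirror descent [19]. Here the one-sided condition (2.1) makes the potential depend on the current sets. This is what allows bounds below the order $\varepsilon^{-2}$.

## 4. Complexity theorem

We now compare $M$ with the cost of an agent working alone. Define

$$\sigma(X)=\limsup_{\eta\downarrow0}\frac{\log(1+d(X,\eta))}{\log(1/\eta)} .$$

**Theorem 4.1.** *Let $X$ be a region of diameter at most $1$ in a normed space.*

(i) *Let $s>0$ and $\kappa\ge1$. If $d(X,\eta)\le\kappa\eta^{-s}$ for all $\eta\in(0,1]$, then*

$$M(X,\varepsilon)\le C_s\,\kappa\,\varepsilon^{-s}\log^2(e\kappa/\varepsilon),\qquad 0<\varepsilon\le1 .$$

(ii) *The optimal exponent of $X$ is*

$$\limsup_{\varepsilon\downarrow0}\frac{\log N(X,\varepsilon)}{\log(1/\varepsilon)}=\sigma(X).$$

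(iii) *Assume (H). For each $i$, let $s_i>0$ and $\kappa_i\ge1$, and suppose that $N(X_i,\eta)\le\kappa_i\eta^{-s_i}$ for all $\eta\in(0,1]$, or that the same bound holds for $d(X_i,\eta)$. Then Algorithm 3.1 solves the SEP (1.1), and for every $i$ it calls agent $i$ at most*

$$C_{s_i}\,m\log(2m)\;\kappa_i\,\varepsilon_i^{-s_i}\log^2(e\kappa_i/\varepsilon_i) \tag{4.1}$$

*times. The number of half-spaces supplied by agent $i$ obeys (4.1) without the factor $m$.*

So, for fixed $m$ and finite exponents $\sigma(X_i)$, all agents attain their own exponents simultaneously. No method valid under (H) has a smaller worst-case exponent for even one agent. Indeed, (H) includes the case $A_1=\dots=A_m=0$, $b=0$, in which that agent works alone.

We need three lemmas. The first will cover $s\ge1$. It combines the expert construction of Ben-David, Pál and Shalev-Shwartz [2] with sequential symmetrization [17]. A similar integral bound for online learning appears in [3].

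**Lemma 4.1.** *Let $X$ be a region with $\operatorname{diam}X\le1$, and let $0<\varepsilon\le1$. The value $v$ of any $\varepsilon$-process in $X$ satisfies*

$$v\le\frac2\varepsilon\int_{\varepsilon/2}^1\big(1+2d(X,\eta)\log_2(2v+1)\big)\,d\eta . \tag{4.2}$$

**Proof.** For each $t$, draw a *ghost* atom of $\mathcal F_t$ from the conditional law given $\mathcal F_{t-1}$. Make these draws independently, given the original outcome. Call the mark of that atom the ghost mark at time $t$.

Let $R$ be the total number of nonvoid marks, real and ghost. Then $\mathbb ER=2v$. Let $Z_\eta$ be the number of ghost marks $(u,a)$ with $u(\xi)\ge a+\eta$.

Given $\mathcal F_{t-1}$, the ghost mark is independent of $\xi$. By (2.1), the expected sum of $u(\xi)-a$ over the nonvoid ghost marks is therefore at least $\varepsilon v$. Each summand $y$ is at most $1$, because $\{u\le a\}$ meets $X$. So $y\le\varepsilon/2+\int_{\varepsilon/2}^1\mathbf 1_{\{y\ge\eta\}}d\eta$, and we obtain

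$$\frac{\varepsilon v}2\le\int_{\varepsilon/2}^1\mathbb EZ_\eta\,d\eta . \tag{4.3}$$

Fix $\eta$, and assume that $d=d(X,\eta)$ is finite. At each time, put the real and ghost marks in an order chosen by an independent fair coin. List the $R$ nonvoid marks in the resulting order.

For a finite set $I$ of positive integers, label this list by the following rule. Start with $V=X$. At the $j$th mark $(u,a)$, put

$$V^0=V\cap\{u\le a\},\qquad V^1=V\cap\{u\ge a+\eta\}.$$

Let $h\in\{0,1\}$ maximize $d(V^h,\eta)$, with $h=0$ in a tie. If $j\notin I$, assign the label $h$ and keep $V$. If $j\in I$, assign the label $1-h$ and replace $V$ by $V^{1-h}$. Void marks receive the label $0$.

Write $r_t$ and $r_t'$ for the labels of the real and ghost marks at time $t$, and put

$$\Pi_I=\prod_t(1+r_t'-r_t)\ge0 .$$

Given all earlier real atoms, ghost atoms and coins, the two marks at time $t$ are independent and identically distributed. The labeling rule sees only the ordered pair, and either member is equally likely to be the real one. Hence each factor has conditional mean $1$, and $\mathbb E\Pi_I=1$.

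For each outcome we now choose a particular set $I$. We require the label $0$ on all real marks, and the label $1$ on the ghost marks counted by $Z_\eta$. Going through the list, put $j$ in $I$ exactly when a label is required and differs from $h$.

With this choice, $\xi$ always remains in $V$. By Definition 2.2, each replacement lowers $d(V,\eta)$ by at least one. Thus $|I|\le d$, $I\subset\{1,\dots,R\}$ and $\Pi_I\ge2^{Z_\eta}$.

Put $q(I)=\prod_{j\in I}(j+1)^{-2}$. Then $\sum_Iq(I)\le e^{\pi^2/6-1}<2$, and therefore

$$\mathbb E\big[2^{Z_\eta}(R+1)^{-2d}\big]\le\sum_Iq(I)\,\mathbb E\Pi_I<2 .$$

Two applications of Jensen's inequality give $\mathbb EZ_\eta\le1+2d\log_2(2v+1)$. Substituting this into (4.3) proves (4.2). □

The next two lemmas will cover $s<1$. We first fix some notation. Let $K$ be a nonempty compact convex set in Euclidean $\mathbb R^n$, and let $p\in\mathbb R^n$. Put

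$$\psi_{K,p}(y)=\min_{x\in K}\Big\{\frac12|y-x|^2-\langle p,x\rangle\Big\},\qquad 
\Lambda_K(p)=\log\Big((2\pi)^{-n/2}\int e^{-\psi_{K,p}(y)}dy\Big).$$

Then $\Lambda_K(0)=\log W(K)$, and $\Lambda_K(p)\ge\langle p,x\rangle$ for every $x\in K$.

The function $\psi=\psi_{K,p}$ is convex and differentiable. Let $y$ be random with density proportional to $e^{-\psi}$. Let $x=x(y)$ be the minimizer above, and let $z=y-x=\nabla\psi(y)$. Using the same $x$ at the point $y-v$ gives

$$\psi(y-v)\le\psi(y)-\langle z,v\rangle+|v|^2/2 .$$

Integrating this inequality, integrating by parts, and differentiating under the integral sign give

$$\mathbb Ee^{\langle z,v\rangle}\le e^{|v|^2/2},\qquad \mathbb Ez=0,\qquad \mathbb E[zy^{\mathsf T}]=I,\qquad \nabla\Lambda_K(p)=\mathbb Ex=\mathbb Ey. \tag{4.4}$$

These operations, and the differentiations below, are justified by the uniqueness of the minimizer and the Gaussian decay of the density.

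**Lemma 4.2.** *For a nonempty compact convex set $K$ in Euclidean $\mathbb R^n$, we have $M(K,5)\le5\log W(K)$.*

**Proof.** Let $|u|\le1$, and let $K'\subset K\cap\{u\le a\}$ be nonempty, compact and convex. We first show that

$$\langle u,\nabla\Lambda_K(p)\rangle\ge a+4\quad\Longrightarrow\quad\Lambda_{K'}(p)\le\Lambda_K(p)-\tfrac15 . \tag{4.5}$$

By Lemma 2.1, $\langle u,y\rangle\ge a+4$ with probability at least $e^{-1}$. By (4.4), $\langle u,z\rangle\ge2$ with probability at most $e^{-2}$. So $\langle u,x\rangle\ge a+2$ with probability at least $e^{-1}-e^{-2}$.

On this event $\operatorname{dist}(x,K')\ge2$, and strong convexity gives $\psi_{K',p}(y)\ge\psi_{K,p}(y)+2$. Everywhere else $\psi_{K',p}\ge\psi_{K,p}$. The integral therefore loses a fraction at least $(e^{-1}-e^{-2})(1-e^{-2})>1/5$. This proves (4.5).

Now take a $5$-process in $K$. Let $K_t$ be the convex hull of the values of $\xi$ on the current atom of $\mathcal F_t$, and put

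$$H_t=\inf_p\{\Lambda_{K_t}(p)-\langle p,\mu_t\rangle\}.$$

Then $H_t\ge0$ and $H_0\le\log W(K)$.

Fix an atom of $\mathcal F_{t-1}$ and a number $\beta>0$. By Ekeland's variational principle, some $p$ attains $H_{t-1}$ within $\beta$ and satisfies $|\nabla\Lambda_{K_{t-1}}(p)-\mu_{t-1}|\le1$. By (2.1), the implication (4.5) applies to $K_t\subset K_{t-1}$ whenever the mark at time $t$ is nonvoid. If $\chi_t$ is the indicator of that event, then

$$H_t\le\Lambda_{K_{t-1}}(p)-\langle p,\mu_t\rangle-\chi_t/5 .$$

Taking conditional expectations and letting $\beta\downarrow0$, we get $\mathbb E[H_t+\chi_t/5\mid\mathcal F_{t-1}]\le H_{t-1}$. Summation over $t$ completes the proof. □

To use Lemma 4.2 in a general normed space, we need a suitable Euclidean norm. We choose it by minimizing the Wills functional. The optimality condition is analogous to the one in John's ellipsoid theorem.

**Lemma 4.3.** *Let $E$ be finite-dimensional, and let $X\subset E$ be a compact convex set with nonempty interior and diameter at most $1$. Suppose that $d(X,\eta)\le\kappa\eta^{-s}$ on $(0,1]$, where $\kappa\ge1$ and $0<s<1$. Put $K=X-X$. Then for every $t>0$ there is a Euclidean norm $|\cdot|\ge\|\cdot\|$ on $E$ in which*

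$$\log W(tK)\le C_s\,\kappa t^s\log^2(2+\kappa t^s).$$

**Proof.** Let $\Psi(t)$ be the infimum of $\log W(tK)$ over all Euclidean norms that dominate $\|\cdot\|$. A segment of Euclidean length $r$ has Wills functional $1+r/\sqrt{2\pi}$, and $K$ is a neighborhood of $0$. So the sublevel sets of this minimization are compact, and the infimum is attained. Fixing any one admissible norm shows that $\Psi(t)\to0$ as $t\downarrow0$.

Fix $t$, and use orthonormal coordinates for a minimizing norm. Then $|u|\le1$ for all $u\in U$. Take $x,y,z$ as in (4.4) for the set $tK$ and $p=0$. Thus $x$ is the projection of $y$ onto $tK$. Put

$$J=\mathbb E[zx^{\mathsf T}]=I-\mathbb E[zz^{\mathsf T}],\qquad \Delta=\operatorname{tr}J=\mathbb E\langle z,x\rangle .$$

The matrix $J$ is symmetric and $J\preceq I$. Also $\Delta\ge0$, because $0\in tK$.

*Step 1. The trace controls the growth of $\Psi$.* Keep the norm fixed. The function $(y,r)\mapsto\operatorname{dist}(y,rtK)^2$ is jointly convex for $r>0$. By Lemma 2.1, $r\mapsto\log W(rtK)$ is concave. Its derivative at $r=1$ is $\Delta$. Hence

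$$\Psi(2t)\le\Psi(t)+\Delta . \tag{4.6}$$

It remains to bound $\Delta$, and we may assume $\Delta>0$.

*Step 2. The optimality condition.* For positive definite $Q$, the norm $|Q^{-1/2}\cdot|$ is admissible exactly when $\langle Qu,u\rangle\le1$ for all $u\in U$. These matrices form a convex set, on which $Q=I$ minimizes $\log W(Q^{-1/2}tK)$. The derivative of this function at $I$ in a symmetric direction $G$ is $-\frac12\operatorname{tr}(GJ)$. Therefore

$$\operatorname{tr}(QJ)\le\Delta\quad\text{for every admissible }Q. \tag{4.7}$$

We claim that $J/\Delta$ lies in the compact convex set $\operatorname{conv}\{uu^{\mathsf T}:u\in U\}$. Otherwise some symmetric $G$ satisfies

$$\operatorname{tr}(GJ)/\Delta>\gamma:=\max_{u\in U}\langle Gu,u\rangle\ge0 .$$

For small $h>0$, the matrix $Q=(I+hG)/(1+h\gamma)$ is then admissible and violates (4.7). So there is a finitely supported probability measure $\pi$ on $U$ with

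$$\langle Jv,v\rangle=\Delta\|v\|_\pi^2\qquad(v\in E). \tag{4.8}$$

In particular, all eigenvalues of $J$ lie in $[0,1]$.

*Step 3. A projection of large volume.* For $l\ge0$, let $n_l$ be the number of eigenvalues in $(2^{-l-1},2^{-l}]$. We have $\Delta\le\sum_ln_l2^{-l}$ and $\sum_l\frac1{2(l+1)^2}<1$. So we can fix $l$ such that $n=n_l\ge1$ satisfies

$$\frac{\Delta}{2(l+1)^2}\le n2^{-l}\le2\Delta . \tag{4.9}$$

Let $P$ be the orthogonal projection onto the corresponding $n$-dimensional spectral subspace. On that subspace, choose $S$ from Lemma 2.3(ii) for the body $tPK$. Since $\operatorname{tr}S\ge n$, (4.4) and Lemma 2.3 give

$$n2^{-l-1}\le\operatorname{tr}(SPJP)=\mathbb E\langle SPx,Pz\rangle\le Cw(tSPK)\le Cn\log(2n)\,t\operatorname{vol}(PK)^{1/n}. \tag{4.10}$$

*Step 4. An upper bound for the same volume.* Apply Lemma 2.2 to a translate of $X$ that contains $0$, and take differences of the covering balls. For $0<\eta<1$, the logarithm of the covering number of $K$ at $\|\cdot\|_\pi$-radius $\eta$ is at most $C_0\kappa\eta^{-s}\log(2/\eta)$, where $C_0\ge2$ is absolute. For $\eta\ge1$ one ball suffices. Put

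$$\eta_n=\Big(\frac{C_0\kappa\log(2n)}{sn}\Big)^{1/s}.$$

Then $\log(2/\eta_n)\le s^{-1}\log(2n)$, so $K$ is covered by at most $e^n$ balls of radius $\eta_n$.

By (4.8), $|Pv|^2\le2^{l+1}\Delta\|v\|_\pi^2$. The Euclidean unit ball of $\mathbb R^n$ has volume at most $(C/\sqrt n)^n$. Using (4.9), we obtain

$$\operatorname{vol}(PK)^{1/n}\le C\sqrt{2^l\Delta/n}\;\eta_n\le C(l+1)\eta_n . \tag{4.11}$$

*Step 5. Conclusion.* By (4.10) and (4.11), $2^{-l}\le Ct(l+1)\log(2n)\,\eta_n$. Raising this to the power $s<1$ gives

$$n2^{-ls}\le Cs^{-1}\kappa t^s(l+1)\log^2(2n).$$

By (4.9), $\log(2n)\le C(l+1)\log(2+\Delta)$ and $\Delta\le2(l+1)^2n2^{-l}$. Hence

$$\Delta\le Cs^{-1}(l+1)^52^{-l(1-s)}\,\kappa t^s\log^2(2+\Delta)\le C_s\kappa t^s\log^2(2+\Delta).$$

The last inequality removes the dependence on $l$, and so on the dimension of $E$. It is here that $s<1$ is essential.

It follows that $\Delta\le C_s\kappa t^s\log^2(2+\kappa t^s)$, for every $t>0$. Applying (4.6) at $t/2,t/4,\dots$, we get

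$$\Psi(t)\le C_s\kappa t^s\log^2(2+\kappa t^s)\sum_{j\ge1}2^{-js}.$$

This proves the lemma. □

**Proof of Theorem 4.1.** (i) Let $v$ be the value of an $\varepsilon$-process in $X$.

Suppose first that $s\ge1$. On $[\varepsilon/2,1]$ we have $\eta^{-s}\le(2/\varepsilon)^{s-1}\eta^{-1}$. Lemma 4.1 gives

$$v\le\kappa(2/\varepsilon)^s\log(2/\varepsilon)\big(1+2\log_2(2v+1)\big).$$

Since $v$ is finite, this implies the stated bound.

Suppose next that $s<1$. Let $X_0\subset X$ be the convex hull of the finitely many values of $\xi$. If $X_0$ is a point, then $v=0$. Otherwise translate so that $0\in X_0$, and restrict the norm and the marks to the span of $X_0$. By the Hahn–Banach theorem, this restriction does not change $d(X_0,\eta)$.

Apply Lemma 4.3 to $X_0$ with $t=5/\varepsilon$. The resulting Euclidean norm dominates the given norm, so the functionals in the marks have Euclidean dual norm at most $1$. Multiplying $\xi$ and all thresholds by $t$ gives a Euclidean $5$-process in $t(X_0-X_0)$ with value $v$. By Lemma 4.2,

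$$v\le5\log W\big(t(X_0-X_0)\big)\le C_s\kappa\varepsilon^{-s}\log^2(e\kappa/\varepsilon).$$

(iii) If $N(X_i,\eta)\le\kappa_i\eta^{-s_i}$ on $(0,1]$, then (2.2) gives $d(X_i,\eta)\le3^{s_i}\kappa_i\eta^{-s_i}$. Under either hypothesis, (i) therefore gives

$$B_i\le C_{s_i}\kappa_i\varepsilon_i^{-s_i}\log^2(e\kappa_i/\varepsilon_i).$$

Now apply Theorem 3.1.

(ii) The upper limit is at least $\sigma(X)$ by (2.2). Suppose that $\sigma(X)<s<\infty$. Since $d(X,\cdot)$ is nonincreasing, the hypothesis of (i) holds for some $\kappa$. Part (iii) with $m=1$ and trivial coupling shows that the upper limit is at most $s$. □

## 5. Examples

The first example has two agents with very different costs.

**Example 5.1.** Let $\alpha>0$, and take

$$X_1=\Big\{x:\sum_{j\ge1}j^\alpha|x_j|\le\tfrac12\Big\}\subset c_0,\qquad X_2=B(0,\tfrac12)\subset\ell_2 .$$

Cubes of side $\eta$ in the first coordinates show that $\sigma(X_1)\ge1/(1+\alpha)$ and $\sigma(X_2)\ge2$.

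For $X_2$, start at $0$ and use the steps $x\mapsto x-\varepsilon g/\|g\|$. Each call at an infeasible point lowers $\|x-x^*\|^2$ by at least $\varepsilon^2$. Thus $N(X_2,\varepsilon)\le1+1/(4\varepsilon^2)$.

For $X_1$, round each coordinate toward zero to a multiple of $\eta/3$. Points with the same rounding are at distance less than $\eta$. With $R=3/(2\eta)$ and any $\beta>0$, the number of roundings is at most

$$e^{\beta R}\prod_{j\ge1}\frac{1+e^{-\beta j^\alpha}}{1-e^{-\beta j^\alpha}}\le\exp\big(\beta R+C_\alpha\beta^{-1/\alpha}\big).$$

Taking $\beta=R^{-\alpha/(1+\alpha)}$ gives $d(X_1,\eta)\le C_\alpha\eta^{-1/(1+\alpha)}$.

So under (H), for arbitrary operators $A_1$ and $A_2$, the SEP is solved with

$$O\big(\varepsilon_1^{-1/(1+\alpha)}\log^2(e/\varepsilon_1)\big)\ \text{calls to }\lambda_1\quad\text{and}\quad O\big(\varepsilon_2^{-2}\log^2(e/\varepsilon_2)\big)\ \text{calls to }\lambda_2 .$$

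Both exponents are optimal, and the first count does not depend on $\varepsilon_2$.

Theorem 4.1 assumes a bound on $d$ at all scales. The second example shows that, in general, the values of $d$ at scales near $\varepsilon$ do not determine $N(X,\varepsilon)$ up to logarithms.

**Example 5.2.** For every large $k$ there is a finite-dimensional region $X$ of diameter at most $4$ such that

$$N\Big(X,\frac1{4k}\Big)>k(k-1),\qquad d\Big(X,\frac\theta k\Big)\le\frac C\theta\,k^{5/3}\log^{3/2}\frac k\theta\quad(0<\theta\le1). \tag{5.1}$$

*Construction.* Put $r=\lceil k^{2/3}\rceil$. Let $G$ be the Gram matrix of $k$ independent uniform vectors from $\{\pm r^{-1/2}\}^r$. By Hoeffding's inequality, we can fix $G$ so that all entries of $I-G$ are at most $C\sqrt{(\log k)/r}$ in absolute value. Put

$$S=G+k^{-1}\mathbf 1\mathbf 1^{\mathsf T}(I-G).$$

This matrix has rank at most $r+1$, and its columns sum to $1$. The entries of $I-S$ are at most $\gamma=Ck^{-1/3}\sqrt{\log k}$ in absolute value.

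Let $X$ be the set of probability measures on the leaves of the $k$-ary tree of depth $k$. For a signed measure $x$ and an internal node $v$ at level $|v|$, let $z_v(x)\in\mathbb R^k$ list the masses below the children of $v$. Define

$$u_{v,j}(x)=\Big(S\sum_{|v'|=|v|}z_{v'}(x)\Big)_j+\big((I-S)z_v(x)\big)_j .$$

Use the seminorm $\max_{v,j}|u_{v,j}|$, and factor out its kernel. For large $k$ we have $|u_{v,j}|\le1+2\gamma\le2$ on $X$.

For each $v$, the sum $\sum_ju_{v,j}(x)$ is the total mass of $x$. If $x$ is supported below $v$, then $u_{v,j}(x)=z_v(x)_j$.

*Lower bound.* We use Lemma 2.4. The adversary keeps a current node $v$, initially the root, and a set of live children, initially all of them.

If a query has total mass below $1/2$, it answers with $3/4-\sum_ju_{v,j}$. Otherwise $u_{v,j}\ge1/(2k)$ at the query for some $j$. It then answers with $u_{v,j}-1/(4k)$ and deletes child $j$ if that child is live. When only one child is live, the adversary moves to it and declares all its children live.

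Reaching a leaf takes at least $k(k-1)$ queries. Let $x^*$ be the unit mass at a surviving leaf. All answers are nonpositive on $B(x^*,1/(4k))$. This proves the first inequality in (5.1).

*Upper bound.* Put $\eta=\theta/k$ and $\tau=\eta/(16\gamma)$. We attach a record to each $x\in X$.

First, for each level, record the vector $S\sum_{v'}z_{v'}(x)$ within $\eta/4$ in the maximum norm. These $k$ vectors are bounded and lie in a space of dimension at most $r+1$. So this part has at most $\exp(Ckr\log(k/\theta))$ possibilities.

Next, call a node *heavy* if its mass is at least $\tau$, and *light* otherwise. There are at most $k/\tau$ heavy nodes besides the root. Call a node *expanded* if its light children have total mass at least $\tau$. Light children of heavy nodes have disjoint subtrees, so there are at most $1/\tau$ expanded nodes.

Record the subtree formed by the heavy nodes and the children of expanded nodes, with masses rounded down to multiples of $\tau/k$. It has at most $2k/\tau$ nodes besides the root. So this part has at most $\exp(C(k/\tau)\log(k/\tau))$ possibilities.

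The second part determines every $z_v(x)$ within $2\tau$ in the $\ell_1$ norm. Two points with the same record are therefore at distance at most $\eta/2+4\gamma\tau<\eta$. Hence $2^{d(X,\eta)}$ is at most the number of records, which proves the second inequality in (5.1).

## 6. Conclusions

We have studied deterministic oracle complexity for the SEP, with a known coupling and known bounded convex search regions.

1) Under (H), coupling a fixed number of agents increases none of their finite complexity exponents. Every power-law bound that an agent can achieve alone survives, up to a constant and a squared logarithm, for all agents at once.

2) In every normed space, the exponent of a region equals the growth exponent of its sequential fat-shattering dimension. The range below one is reached through the Euclidean renorming of Lemma 4.3.

3) By Example 5.2, the shattering dimension does not characterize the complexity at a single scale. We have not decided whether separation itself holds at a single scale, that is, with $N(X_i,c\varepsilon_i)$ in place of the power law in (4.1). We also do not claim that the logarithms or the dependence on $m$ are optimal.

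## References

[1] S. Artstein-Avidan, A. Giannopoulos and V. D. Milman, *Asymptotic Geometric Analysis, Part I*, American Mathematical Society, 2015.

[2] S. Ben-David, D. Pál and S. Shalev-Shwartz, *Agnostic online learning*, Proc. COLT, 2009.

[3] C. Daskalakis and N. Golowich, *Fast rates for nonparametric online learning: from realizability to learning in games*, Proc. STOC, 2022.

[4] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan and G. Ye, *Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity*, Proc. NeurIPS, 2022.

[5] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff and G. Ye, *Improving the bit complexity of communication for distributed convex optimization*, Proc. STOC, 2024.

[6] H. Hadwiger, *Das Wills'sche Funktional*, Monatsh. Math., 1975, 79, 213–221.

[7] S. Hanneke, R. Livni and S. Moran, *Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games*, Proc. COLT, 2021.

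[8] G. Lan, *Gradient sliding for composite optimization*, Math. Program., 2016, 159, 201–235.

[9] N. Littlestone, *Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm*, Mach. Learn., 1988, 2, 285–318.

[10] L. Lovász and S. Vempala, *The geometry of logconcave functions and sampling algorithms*, Random Structures Algorithms, 2007, 30, 307–358.

[11] R. Luo, A. Rodomanov and S. U. Stich, *Efficient gradient methods for distributed saddle problems*, arXiv:2605.18604, 2026.

[12] D. Martínez-Rubio, B. Bullins, C. Guzmán and M. Molina, *The first-order oracle complexity of Lipschitz convex optimization in nondual settings*, preprint, 2026 (cited from memory; not used in the proofs).

[13] S. Mendelson and R. Vershynin, *Entropy and the combinatorial dimension*, Invent. Math., 2003, 152, 37–55.

[14] A. Moudafi, *A relaxed alternating CQ-algorithm for convex feasibility problems*, Nonlinear Anal., 2013, 79, 117–121.

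[15] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[16] G. Pisier, *Martingales with values in uniformly convex spaces*, Israel J. Math., 1975, 20, 326–350.

[17] A. Rakhlin, K. Sridharan and A. Tewari, *Sequential complexities and uniform martingale laws of large numbers*, Probab. Theory Related Fields, 2015, 161, 111–153.

[18] N. Srebro and K. Sridharan, *On convex optimization, fat shattering and learning*, unpublished note, 2012.

[19] N. Srebro, K. Sridharan and A. Tewari, *On the universality of online mirror descent*, Proc. NIPS, 2011.

[20] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[21] Y. Wang, X. Li and B. Jiang, *Two new inertial relaxed gradient CQ algorithms on the split equality problem*, J. Appl. Anal. Comput., 2022, 12(1), 436–454.
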